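# A Minimum-Cut Approach to Controlled Islanding and Emergency Control with Provable Stability and Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controlled islanding arrests a cascading failure by opening lines so that the surviving parts of a network can operate on their own. This paper bounds the cost of an efficiently computed islanding against the best strategy that is stable under the nonlinear dynamics. We assume that the initial state is known and that every node has a control input, such as load shedding, with a common unit price. For arbitrary node dynamics with bounded couplings, we prove that the least effort needed to hold an island in a given operating mode is a sum of fixed node weights, up to three times the capacity of the island's boundary. Islanding then reduces to one optimal control problem per mode and a sequence of minimum cuts. For lossless Kuramoto networks whose phases must stay in a corridor with line angles below $\pi/2$, we obtain a $(2+6\lambda)$-approximation, where $\lambda$ is the largest ratio of a line's capacity to the price of opening it. For the lossless swing equations with unconstrained inputs, we obtain a ratio $O(1+\lambda)$ under an explicit smallness condition on the phase and frequency limits. The computed and optimal strategies obey identical limits. The bounds hold up to an additive $\eta$, in time polynomial in the network size, the magnitudes of the data, and $1/\eta$. The linear dependence on $\lambda$ is necessary unless P = NP.**

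## I. Introduction

Power grids and other infrastructures are networks of coupled dynamical systems. The coupling that keeps such a network synchronized in normal operation also carries the effects of a large disturbance from node to node. When the network can no longer be held together at an acceptable cost, the operator may resort to *controlled islanding*. Selected lines are opened, the worst affected nodes are given up, and load or generation is adjusted so that each remaining island settles.

The partition must be chosen quickly from exponentially many candidates, and the quality of each candidate depends on a nonlinear transient. Cheng, Niu, Clark, and Poovendran [1] asked for a method that is both efficient and provably stable, and proposed a local search over an objective built from a Lyapunov function. The bound in [1, Thm. 2] has the form $F(A)\ge\frac12F(A')$. It is inherited from submodular maximization and does not bound the minimized cost from above. The question of how close an efficient algorithm can come to the cheapest stable islanding therefore remains.

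This paper answers the question, up to a constant factor, when the cost counts abandoned nodes, opened lines, and control effort. The idea is that a neighbor can influence an island only through the bounded flows on its boundary, and control can imitate or cancel these flows. A good trajectory of the unsplit network is therefore nearly optimal on all subnetworks at once, so it prices exponentially many islands. Our contributions are the following.

- For arbitrary dynamics with bounded couplings and an input at each node, we show that the effort of stabilizing an island in a given mode is modular up to boundary capacity. Given one optimal trajectory for each of finitely many modes, minimum cuts yield a $(2+10\lambda)$-approximation.
- For lossless Kuramoto networks confined to a phase corridor with line angles below $\pi/2$, we solve the optimal control problems exactly with a decentralized limiter. The ratio improves to $2+6\lambda$. It equals $8$ when opening a line is charged at its capacity.
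- For the lossless swing equations with unconstrained inputs and a settling deadline, the control problem is nonconvex. Under condition (10), we show that *every approximate stationary point* is within a constant factor of optimal on every subnetwork, up to boundary terms. This gives a ratio that is independent of the size and topology of the network.
- We show that a ratio of $\lambda/1600$ is NP-hard to achieve. No constant ratio is possible if lines are free to open or if inputs are forbidden, unless P = NP.

The ratios hold up to an arbitrarily small additive error, and the running times depend polynomially on the magnitudes of the physical data. No stability margin is demanded of the strategy we compare against. Our formulation differs from [1] in three respects: it starts from a known state, it imposes limits during the transient, and it includes priced inputs and lines.

Related work is reviewed in Section II, and the model and background are given in Section III. Section IV develops the general framework, and Section V applies it to power networks. The hardness result is in Section VI, followed by conclusions in Section VII.

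## II. Related Work

Slow coherency [2] and spectral clustering [3] select islands using indicators of stability and check the dynamics afterwards. Mixed-integer programs can optimize the partition together with load shedding [4] and can include transient stability constraints [5], but they have no polynomial bound on running time. Submodular methods were developed for coherency and imbalance in [6], and for load shedding with static balance and capacity constraints in [7]. Lyapunov conditions were introduced in [1]. They were recently extended to line costs and reconnection in [8], with a guarantee for the inner search on a fixed set of samples. We are not aware of a published constant-factor approximation for islanding subject to transient limits under Kuramoto or swing dynamics.

Several of our tools are borrowed. The local search and its factor of two are the expansion method of Boykov, Veksler, and Zabih [9] for uniform metric labeling; see also [10]. Comparing a minimizer with a locally modified copy is the standard argument behind quasi-minima [11]. Locality of graph-structured optimal control has been studied through sensitivity analysis [12].

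Proposition 2 is an $\ell_1$ contraction estimate in the style of [13]. Proposition 3 uses the relative energy method [14], whose power network form appears in [15]. Successive convexification is standard [16] and has been applied to static load shedding [17]. What is new here is the boundary estimate for island costs, its validity at stationary points of the swing control problem, and the resulting upper and lower bounds for islanding.

## III. Preliminaries

This section describes the dynamics before and after islanding and recalls two standard facts.

### A. System and Islanding Model

Let $G=(V,E)$ be an undirected graph with $n$ nodes and neighbor sets $N(i)$. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $\partial S$ be the set of edges with exactly one endpoint in $S$. For weights $c$ on nodes or edges, $c(S)$ denotes their sum over $S$.

Islanding takes place at $t=0$ from a known state. A node $i$ in an island $S$ then obeys

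$$A_i[x_i](t)=u_i(t)+\sum_{j\in N(i)\cap S}f_{ij}(x_i(t),x_j(t)).\tag{1}$$

Here $u_i$ is the input, $f_{ij}$ is the flow drawn by edge $ij$, and $A_i$ is an arbitrary operator on the trajectory of node $i$. The choice $A_i[x_i]=f_i(x_i)-\dot x_i$ with $u_i=0$ gives the model of [1], up to the sign of $f_{ij}$.

We write $u_i^S[x]$ for the input that (1) assigns to a trajectory $x$ on $S$. Given a horizon $T$, the *effort* of $x$ is

$$J_S(x)=\sum_{i\in S}\|u_i^S[x]\|,\qquad \|u\|=\frac1T\int_0^T|u(t)|\,dt.$$

For $T=\infty$ we take the upper limit of these averages, so that only permanent inputs are charged. All trajectories considered have finite effort.

### B. Background on Submodularity and Gradient Flows

A set function is *modular* if it is a sum of node weights. The following submodular functions can be minimized especially quickly.

*Lemma 1 ([18]):* Let $h(s)=\sum_ih_i(s_i)+\sum_{ij\in E}h_{ij}(s_i,s_j)$ for $s\in\{0,1\}^V$. If $h_{ij}(0,0)+h_{ij}(1,1)\le h_{ij}(0,1)+h_{ij}(1,0)$ for every edge, then $h$ can be minimized by one minimum cut.

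*Lemma 2 ([19], [20]):* Let $\Psi$ be smooth and convex on a compact box, equipped with a weighted Euclidean norm. The projected gradient flow of $\Psi$ has a unique Lipschitz solution from each initial point, and this solution converges to a minimizer. The implicit Euler method with step $h$ has error at most $2\sqrt{th}\,|\nabla\Psi(z(0))|$ at each grid time $t$.

## IV. Problem Formulation

We first state the islanding problem for the general model (1), and then reduce it to minimum cuts.

### A. Problem Statement

Each island operates in a *mode* $\ell\in\mathcal L$, such as a reference phase and frequency. For each node $i$ we are given a set $\mathcal X_i^\ell$ of admissible trajectories starting from its initial state. This set encodes both transient limits and convergence. We put

$$U_\ell=\{i:\mathcal X_i^\ell\ne\emptyset\},\qquad \mathcal X^\ell(S)=\prod_{i\in S}\mathcal X_i^\ell .$$

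An island $S$ is *stable in mode* $\ell$ if its trajectory lies in $\mathcal X^\ell(S)$. For $S\subseteq U_\ell$, the least effort that achieves this is

$$g_\ell(S)=\inf\{J_S(x):x\in\mathcal X^\ell(S)\}.$$

Each edge has a *capacity* $C_{ij}$. It bounds $|f_{ij}|$ and $|f_{ji}|$ whenever $i$ and $j$ follow admissible trajectories of a common mode.

A *strategy* $\sigma$ consists of a partition $V=Z\cup V_1\cup\dots\cup V_m$ and, for each island $V_r$, a mode $\ell_r$ and a trajectory in $\mathcal X^{\ell_r}(V_r)$. The nodes in $Z$ are abandoned. A disconnected island can be split into its components at no cost. Let $F(\sigma)$ be the set of edges between different parts, and let $J(\sigma)$ be the total effort of the islands.

*Problem 1:* Given node costs $c_i\ge0$ and edge prices $w_{ij}\ge0$, find a strategy that minimizes

$$\operatorname{cost}(\sigma)=c(Z)+J(\sigma)+w(F(\sigma)).$$

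We let $\lambda=\max_{ij\in E}C_{ij}/w_{ij}$.

### B. Islanding Framework

We approximate the function $g_\ell$ using a single trajectory.

*Definition 1:* A *profile* for mode $\ell$ is a trajectory $x^\ell\in\mathcal X^\ell(U_\ell)$. Its *weights* are $\mu_i^\ell=\|u_i^{U_\ell}[x^\ell]\|$. The profile is *$(\alpha,\beta,\eta)$-local* if

$$\mu^\ell(S)\le\alpha\,g_\ell(S)+\beta\,C(\partial S)+\eta\qquad\text{for all }S\subseteq U_\ell.\tag{2}$$

An inequality in the opposite direction always holds.

*Lemma 3:* The restriction of any profile to $S\subseteq U_\ell$ is stable in mode $\ell$ and has effort at most $\mu^\ell(S)+C(\partial S)$.

*Proof:* Admissibility is a condition on each node separately. By (1), $u_i^S[x^\ell]-u_i^{U_\ell}[x^\ell]$ is the sum of the flows from $i$ to $U_\ell\setminus S$. Each flow is bounded by its capacity. ■

Optimal profiles are local, whatever the dynamics.

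*Proposition 1:* If $J_{U_\ell}(x^\ell)\le g_\ell(U_\ell)+\eta$, then $x^\ell$ is $(1,3,\eta)$-local. Hence, for all $S\subseteq U_\ell$,

$$\mu^\ell(S)-3C(\partial S)-\eta\le g_\ell(S)\le\mu^\ell(S)+C(\partial S).$$

*Proof:* Take $y\in\mathcal X^\ell(S)$, and let $\hat y$ equal $y$ on $S$ and $x^\ell$ on $U_\ell\setminus S$. Then $\hat y\in\mathcal X^\ell(U_\ell)$. An edge $ij$ with $i\in S$ and $j\in U_\ell\setminus S$ adds a flow of size at most $C_{ij}$ at $i$. It changes an existing flow by at most $2C_{ij}$ at $j$. Therefore

$$\mu^\ell(U_\ell)-\eta\le J_{U_\ell}(\hat y)\le J_S(y)+\mu^\ell(U_\ell\setminus S)+3C(\partial S).$$

Cancel $\mu^\ell(U_\ell\setminus S)$ and take the infimum over $y$. The upper bound on $g_\ell(S)$ is Lemma 3. ■

Now suppose that $\mathcal L$ is finite and that each mode has a profile. Introduce a label $0$ for abandoned nodes, with $\mu_i^0=c_i$, and set $\mu_i^\ell=\infty$ for $i\notin U_\ell$. For a labeling $\chi:V\to\mathcal L\cup\{0\}$, define

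$$\Phi(\chi)=\sum_i\mu_i^{\chi(i)}+\sum_{ij\in E:\ \chi(i)\ne\chi(j)}k_{ij},\qquad k_{ij}=w_{ij}+2C_{ij}.$$

The labeling defines a strategy $\sigma_\chi$ in which the nodes labeled $\ell$ form an island and follow $x^\ell$. Each cut edge borders at most two islands, so Lemma 3 gives

$$\operatorname{cost}(\sigma_\chi)\le\Phi(\chi).\tag{3}$$

Let $\chi[S\to\ell]$ be the labeling obtained by assigning $\ell$ to every node of $S$.

*Lemma 4:* For fixed $\chi$ and $\ell$, one minimum cut minimizes $\Phi(\chi[S\to\ell])$ over $S$.

*Proof:* Nodes of infinite weight are excluded from $S$. The edge terms have $h_{ij}(1,1)=0$, so the hypothesis of Lemma 1 reduces to $\mathbf 1[\chi(i)\ne\chi(j)]\le\mathbf 1[\chi(i)\ne\ell]+\mathbf 1[\ell\ne\chi(j)]$, which always holds. ■

**Algorithm 1** Islanding by minimum cuts

```
1: Compute a local profile and its weights for each mode
2: χ(i) ← 0 for every node i
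3: for ⌈n ln(1 + c(V)/η)⌉ rounds do
4:     for each label ℓ, find S_ℓ minimizing Φ(χ[S → ℓ])
5:     χ ← the best of the labelings χ[S_ℓ → ℓ]
6: end for
7: return σ_χ
```

*Theorem 1:* Suppose that $\mathcal L$ is finite and all profiles are $(\alpha,\beta,\eta)$-local. For every strategy $\sigma^*$, with abandoned set $Z^*$ and cut set $F^*$, the output $\sigma$ of Algorithm 1 satisfies

$$\operatorname{cost}(\sigma)\le c(Z^*)+\alpha J(\sigma^*)+2w(F^*)+(2\beta+4)C(F^*)+(n+1)\eta.\tag{4}$$

*Proof:* Let $V_r^*$ be the nonempty parts of $\sigma^*$, including $Z^*$, and let $\ell_r$ be their labels. Put

$$B=\sum_r\mu^{\ell_r}(V_r^*)+2k(F^*).$$

For the current labeling $\chi$, consider the at most $n$ moves $\chi[V_r^*\to\ell_r]$. Each node is relabeled by exactly one move. An edge outside $F^*$ is affected by one move, which removes its term from $\Phi$. An edge $ij\in F^*$ whose current term is $t_{ij}\ge0$ is affected by two moves. Their total change is at most $2(k_{ij}-t_{ij})\le2k_{ij}-t_{ij}$. Hence

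$$\sum_r\big(\Phi(\chi[V_r^*\to\ell_r])-\Phi(\chi)\big)\le B-\Phi(\chi).$$

Thus, while $\Phi>B$, each round multiplies $\Phi-B$ by at most $1-1/n$. The value of $\Phi$ starts at $c(V)$ and never increases, so it ends at most $B+\eta$. By (2),

$$B\le c(Z^*)+\alpha J(\sigma^*)+2\beta C(F^*)+n\eta+2w(F^*)+4C(F^*).$$

Combining these bounds with (3) proves (4). ■

With Proposition 1, the approximation ratio is $2+10\lambda$. In general, an optimal profile may be hard to compute. The next section shows how to compute local profiles for power networks.

## V. Stable Islanding of Power Networks

We consider a lossless network with constant voltage magnitudes,

$$M_i\ddot x_i+D_i\dot x_i=P_i-u_i-\sum_{j\in N(i)\cap S}\varphi_{ij}(x_i-x_j),\tag{5}$$

where $\varphi_{ij}(s)=\Gamma_{ij}\sin(\delta_{ij}+s)$, $\Gamma_{ij}=\Gamma_{ji}>0$, $\delta_{ij}=-\delta_{ji}$, and $D_i>0$. One may take $\delta=0$. Alternatively, $\delta_{ij}$ may be the line angles before the disturbance, in which case $x_i\in\mathbb R$ is a phase deviation.

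A mode is a pair $\ell=(\theta,a)$ with $\theta\in\mathbb R$ and $a$ in a permitted frequency band $[a_-,a_+]$. We use the notation

$$z_i=x_i-\theta-at,\qquad z_{ij}=z_i-z_j,\qquad b_i=P_i-aD_i,\qquad Q_i^S(z)=\sum_{j\in N(i)\cap S}\varphi_{ij}(z_{ij}).$$

We treat two models.

- *Kuramoto model* (all $M_i=0$, $0<T\le\infty$). A trajectory is admissible if $z_i$ is locally absolutely continuous, satisfies $|z_i(t)|\le R$ for all $t$, and converges as $t\to\infty$.
- *Swing model* (all $M_i>0$, $0<T_0<T<\infty$). A trajectory is admissible if $z_i$ is Lipschitz, $\dot z_i$ has bounded variation, $|z_i|\le R$, $|\dot z_i|\le\nu$ for $t>0$, and $\dot z_i=0$ after the deadline $T_0$. Inputs may contain impulses, including at $t=0$, and $T\|u_i\|$ is the total variation of the measure $u_i$ on $[0,T]$.

In both models a stable island remains coherent and locks at frequency $a$, and $U_\ell=\{i:|x_i(0)-\theta|\le R\}$. We assume throughout that

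$$\gamma:=\max_{ij}|\delta_{ij}|+2R<\pi/2.\tag{6}$$

Then $\varphi_{ij}$ is increasing on $[-2R,2R]$, and we take $C_{ij}=\gamma\Gamma_{ij}$.

The data are rational. Let $\Lambda$ bound the magnitudes of the physical parameters and initial states, together with the reciprocals of $R$, $D_i$, and the nonzero $M_i$. Let it also bound $T$ and $1/T$ when $T$ is finite. *Polynomial time* means polynomial in the input length, $\Lambda$, and $1/\eta$. In this section, $O(\cdot)$ hides factors polynomial in $n$ and $\Lambda$.

We first reduce to finitely many modes without relaxing the limits.

*Lemma 5:* For each integer $K\ge1$ there is an explicit set $\mathcal L_K$ of at most $n^2(K+1)^2$ modes with the following property. If $\emptyset\ne S\subseteq U_\ell$, then some $\ell'\in\mathcal L_K$ satisfies $S\subseteq U_{\ell'}$ and $g_{\ell'}(S)\le g_\ell(S)+O(1/K)$.

*Proof:* Divide $[a_-,a_+]$ and each nonempty interval $[x_i(0)-R,\,x_j(0)+R]$ into $K$ equal parts. Let $\mathcal L_K$ consist of the resulting pairs of phase and frequency grid points.

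Let $\ell=(\theta,a)$ and $s=1/K$. The phase $\theta$ lies in $I=[\max_Sx_i(0)-R,\ \min_Sx_j(0)+R]$. The subinterval $(1-s)\theta+sI$ has length $|I|/K$, so it contains a grid point $\theta'=(1-s)\theta+s\theta''$ with $\theta''\in I$. Let $a'$ be the grid frequency nearest to $a$. If $z$ is admissible for $\ell$, then by convexity

$$\tilde z_i=(1-s)z_i+s\,(x_i(0)-\theta'')$$

is admissible for $(\theta',a')$. Moreover $|\tilde z_i-z_i|\le2Rs$.

The input of $\tilde z$ differs from $(1-s)$ times the input of $z$ by

$$sb_i+(a-a')D_i+(1-s)Q_i^S(z)-Q_i^S(\tilde z),$$

plus, in the swing model, an initial impulse of size $M_i|a-a'+s(\dot x_i(0)-a)|$. All of these terms are $O(1/K)$. ■

### A. Kuramoto Dynamics

The *limiter* on a set $U\subseteq U_\ell$ is the decentralized feedback

$$u_i=\begin{cases}\max\{b_i-Q_i^U(z),0\},&z_i=R,\\ \min\{b_i-Q_i^U(z),0\},&z_i=-R,\\0,&\text{otherwise.}\end{cases}\tag{7}$$

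The closed loop is the projected gradient flow on $[-R,R]^U$, in the metric weighted by $D$, of the convex energy

$$\Psi(z)=\sum_{ij\in E(U)}\Gamma_{ij}\big(1-\cos(\delta_{ij}+z_{ij})\big)-\sum_{i\in U}b_iz_i.$$

Its trajectory is admissible by Lemma 2.

If $\delta=0$, then $Q_i^U\ge0$ when $z_i=R$, and $Q_i^U\le0$ when $z_i=-R$. In this case the net injection $b_i-u_i$ always lies between $0$ and $b_i$. The limiter therefore only curtails generation and sheds load.

*Proposition 2:* Let $(z,u)$ be the limiter trajectory on $U$. For every $S\subseteq U$,

$$\sum_{i\in S}\|u_i\|\le g_\ell(S)+C(\partial S\cap E(U)).$$

In particular, the limiter attains $g_\ell(U)$, and on $U_\ell$ it is a $(1,1,0)$-local profile.

*Proof:* Let $y$ be admissible on $S$, in the same moving frame, with input $v$. Put $\zeta=z-y$ and $\rho_i=Q_i^U(z)-Q_i^S(z)$. Then

$$D_i\dot\zeta_i=-\big(Q_i^S(z)-Q_i^S(y)\big)-u_i+v_i-\rho_i.\tag{8}$$

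Set $s_i=\operatorname{sign}u_i$ if $u_i\ne0$, and $s_i=\operatorname{sign}\zeta_i$ otherwise. If $u_i>0$ then $z_i=R\ge y_i$, and symmetrically if $u_i<0$. Thus $s_i\zeta_i=|\zeta_i|$ and $s_iu_i=|u_i|$. Since $\dot\zeta_i=0$ almost everywhere on $\{\zeta_i=0\}$, we also have $\frac d{dt}|\zeta_i|=s_i\dot\zeta_i$ almost everywhere.

If $s_i>s_j$, then $\zeta_i\ge0\ge\zeta_j$, and hence $z_{ij}\ge y_{ij}$. Monotonicity of $\varphi_{ij}$ gives

$$\sum_{i\in S}s_i\big(Q_i^S(z)-Q_i^S(y)\big)=\sum_{ij\in E(S)}(s_i-s_j)\big(\varphi_{ij}(z_{ij})-\varphi_{ij}(y_{ij})\big)\ge0.$$

Multiply (8) by $s_i$, sum, and integrate from $\zeta(0)=0$. For every $t$ this yields

$$\int_0^t\sum_{i\in S}|u_i|\le\int_0^t\sum_{i\in S}|v_i|+t\,C(\partial S\cap E(U)),$$

which proves the claim for finite $T$. Next, $R|u_i|=z_iu_i$ implies

$$R\int_0^t|u_i|=\int_0^tz_i\big(b_i-Q_i^U(z)\big)-\frac{D_i}2\big(z_i(t)^2-z_i(0)^2\big).\tag{9}$$

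Since $z$ converges, the time averages of each $|u_i|$ converge. Dividing the previous inequality by $t$ and letting $t\to\infty$ proves the claim for $T=\infty$. ■

*Theorem 2:* For the Kuramoto model under (6) and any $\eta>0$, one can compute in polynomial time a strategy $\sigma$ such that, for every strategy $\sigma^*$,

$$\operatorname{cost}(\sigma)\le c(Z^*)+J(\sigma^*)+2w(F^*)+6C(F^*)+\eta.$$

In particular, $\operatorname{cost}(\sigma)\le(2+6\lambda)\operatorname{cost}(\sigma^*)+\eta$. Every island of $\sigma$ is controlled by the limiter (7).

*Proof:* By Lemma 5, we may move each island of $\sigma^*$ to a mode of $\mathcal L_K$ at an extra effort of $O(1/K)$. Apply Theorem 1 to $\mathcal L_K$ with the limiter profiles. Then let each resulting island run its own limiter, which does not increase the effort by Proposition 2.

It remains to compute the weights. For finite $T$, (9) expresses them as Lipschitz functionals of $z$, and Lemma 2 approximates $z$ by polynomially many convex programs. For $T=\infty$, (9) gives $\mu_i^\ell=|\partial_i\Psi|$ at the limit point. The gradient of a smooth convex function is the same at all of its minimizers over a convex set, so one convex program suffices.

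Errors of $\eta/n$ in the weights change $\Phi$ by at most $\eta$. Taking $K$ polynomially large and rescaling $\eta$ completes the proof. ■

*Remark 1:* For $T=\infty$, feedback can be omitted if $\max|\delta_{ij}|+6R<\pi/2$ and a corridor of half-width $3R$ is tolerated. Let $z^\infty$ be the limit of the limiter on an island $S$, and apply the constant input $b-Q^S(z^\infty)$ from $t=0$. By monotonicity, $\max_i|z_i-z_i^\infty|$ is nonincreasing and hence at most $2R$. The trajectory follows a convex gradient flow and converges, at the same cost.

### B. Swing Dynamics

Inertia destroys the comparison principle used above, and minimizing the effort is a nonconvex problem. We show that a stationary point is sufficient. Let $\tau=\max_iM_i/D_i$, and assume

$$(2R+3\tau\nu)\tan\gamma<1.\tag{10}$$

Define

$$\alpha=\frac{1+(2R+\tau\nu)\tan\gamma}{1-(2R+3\tau\nu)\tan\gamma}.\tag{11}$$

For example, $\delta=0$, $R=0.15$ rad, $\nu=0.6$ rad/s, and $\tau=0.5$ s give $\alpha<2$. Condition (10) involves neither the graph nor the coupling strengths, so it allows oscillations with arbitrarily small damping ratios.

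Fix a mode. We begin with a finite-dimensional family of trajectories that satisfy the limits exactly. Let $h=T_0/K$ with $K\ge3$. Set $s_0=0$, $s_k=(k-\frac12)h$ for $1\le k\le K$, and $s_{K+1}=T_0$. For each node, choose numbers $p_0=z_i(0),p_1,\dots,p_{K+1}$ such that

$$|p_k|\le R,\qquad |v_k|\le\nu,\qquad\text{where }v_k=\frac{p_{k+1}-p_k}{s_{k+1}-s_k}.$$

Let $\dot z_i$ interpolate linearly between the values $v_k$ at the times $kh$, and let it vanish after $T_0$. On the cell $[(k-1)h,kh]$, $z_i$ is a quadratic Bézier curve whose control points lie in the convex hull of $p_{k-1},p_k,p_{k+1}$. It is therefore admissible. These splines form a polytope $\mathcal P(S)$, which is a product over the nodes of $S$.

*Lemma 6:* For all $S\subseteq U_\ell$, we have $\min_{\mathcal P(S)}J_S\le g_\ell(S)+O(h)$.

*Proof:* The constant trajectory has effort $O(1)$, so it suffices to approximate admissible trajectories $z$ of effort $O(1)$. At one node, write the input measure as $du=e\,dt-M\,d\dot z$, where $e=b-D\dot z-Q^S(z)=O(1)$. It follows that $\dot z$ has total variation $O(1)$.

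At every node take the spline $\tilde z$ with $p_k=z(s_k)$, and define $\tilde e$ and $\tilde u$ accordingly. The two trajectories agree after $T_0$. Let $\psi_0,\dots,\psi_{K+1}$ be the piecewise linear partition of unity on $[0,T_0]$ with nodes $s_k$. Put $v_{-1}=\dot z(0^-)$ and $v_{K+1}=0$. Integration by parts gives

$$M(v_k-v_{k-1})=\int\psi_ke\,dt-\int\psi_k\,du,\qquad 0\le k\le K+1.$$

The input $\tilde u$ has density $\tilde e-M(v_k-v_{k-1})/h$ on cell $k$. Its impulses at $0$ and $T_0$ are $-M(v_k-v_{k-1})$ for $k=0$ and $k=K+1$. The four indices $0,1,K,K+1$ contribute errors of $O(h)$, so

$$|\tilde u|([0,T_0])\le|u|([0,T_0])+O(h)+\sum_{k=2}^{K-1}\int_{(k-1)h}^{kh}\Big|\tilde e(t)-\frac1h\int\psi_ke\Big|\,dt.$$

For $2\le k\le K-1$, the function $\psi_k/h$ is a probability density on $I_k=[s_{k-1},s_{k+1}]$. On cell $k$, the values of $\tilde z$ and $\dot{\tilde z}$ are averages of values of $z$ and $\dot z$ on $I_k$. The integrand is thus at most $D\operatorname{osc}_{I_k}\dot z+O(h)$. The intervals $I_k$ have bounded overlap, so the sum is $O(h)$. ■

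Write $U=U_\ell$. For $z,y\in\mathcal P(U)$, let $L(y;z)$ be the effort $J_U(y)$ computed with each flow $\varphi_{ij}(y_{ij})$ replaced by its tangent

$$\varphi_{ij}(z_{ij})+\varphi_{ij}'(z_{ij})(y_{ij}-z_{ij}).$$

The function $L(\cdot\,;z)$ is convex, and $L(z;z)=J_U(z)$. We call $z$ *$\eta$-stationary* if $L(y;z)\ge J_U(z)-\eta$ for all $y\in\mathcal P(U)$.

*Lemma 7:* If $K$ is polynomially bounded, an $\eta$-stationary point can be computed in polynomial time.

*Proof:* Start from the constant trajectory. At the current point $z$, find $y$ minimizing $L(\cdot\,;z)$ to within $\eta/2$. This is a convex program over a rational polytope. If $L(y;z)\ge J_U(z)-\eta/2$, then $z$ is $\eta$-stationary. Otherwise, convexity and Taylor's theorem give, for $0\le s\le1$,

$$J_U(z+s(y-z))\le J_U(z)-s\eta/2+16R^2\Gamma(E)s^2.$$

The step $s=\min\{1,\eta/(64R^2\Gamma(E))\}$ lowers the effort by at least $s\eta/4$. The effort is nonnegative and initially $O(1)$, so the number of steps is polynomial. ■

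We now come to the main estimate. Pasting a competitor into a stationary point produces a quadratic linearization error. An energy inequality bounds this error by the control efforts themselves.

*Proposition 3:* Under (6) and (10), every $\eta$-stationary point is an $(\alpha,\,2\alpha+1,\,\alpha\eta+O(\alpha h))$-local profile.

*Proof:* Let $z$ be $\eta$-stationary, with inputs $u_i$ and weights $\mu_i$. Fix $S\subseteq U$ and $y\in\mathcal P(S)$. Put $\zeta=z-y$ on $S$ and

$$H=\frac1T\int_0^T\sum_{ij\in E(S)}\Gamma_{ij}\zeta_{ij}^2\,dt.$$

On $[-2R,2R]$ we have $\Gamma_{ij}\cos\gamma\le\varphi_{ij}'\le\Gamma_{ij}$ and $|\varphi_{ij}''|\le\Gamma_{ij}\sin\gamma$.

*Step 1: Pasting.* Let $\hat y$ equal $y$ on $S$ and $z$ on $U\setminus S$. On an edge inside $S$, the tangent differs from $\varphi_{ij}(y_{ij})$ by at most $\frac12\Gamma_{ij}\zeta_{ij}^2\sin\gamma$. This error enters at both endpoints.

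On an edge between $S$ and $U\setminus S$, the tangent differs from $\varphi_{ij}(z_{ij})$ by at most $2R\Gamma_{ij}\le C_{ij}$. Such an edge adds at most $2C_{ij}$ at its endpoint in $S$, and at most $C_{ij}$ at the other endpoint. Hence

$$L(\hat y;z)\le\mu(U\setminus S)+J_S(y)+3C(\partial S)+H\sin\gamma,$$

and stationarity gives

$$\mu(S)\le J_S(y)+3C(\partial S)+H\sin\gamma+\eta.\tag{12}$$

*Step 2: Energy inequality.* Let $\Delta_{ij}=\varphi_{ij}(z_{ij})-\varphi_{ij}(y_{ij})$. Subtracting the two copies of (5) gives

$$M_i\,d\dot\zeta_i+\Big(D_i\dot\zeta_i+\sum_{j\in N(i)\cap S}\Delta_{ij}\Big)dt=d\xi_i,$$

where $\xi_i=u_i^S[y]-u_i-\big(Q_i^U(z)-Q_i^S(z)\big)$, regarded as a measure. Thus

$$\sum_{i\in S}\|\xi_i\|\le J_S(y)+\mu(S)+C(\partial S).\tag{13}$$

Consider the function

$$W=\frac12\sum_{i\in S}\big(\tau M_i\dot\zeta_i^2+2M_i\zeta_i\dot\zeta_i+D_i\zeta_i^2\big)+\tau\sum_{ij\in E(S)}\int_{y_{ij}}^{z_{ij}}\big(\varphi_{ij}(s)-\varphi_{ij}(y_{ij})\big)\,ds.$$

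It is nonnegative because $\tau D_i\ge M_i$ and $\varphi_{ij}$ is increasing. It vanishes at $t=0^-$ because the two trajectories start from the same state.

The time derivative of the integral for edge $ij$ is $\Delta_{ij}\dot\zeta_{ij}+\big(\Delta_{ij}-\varphi_{ij}'(y_{ij})\zeta_{ij}\big)\dot y_{ij}$. When we differentiate $W$, the terms $\tau\Delta_{ij}\dot\zeta_{ij}$ cancel, leaving

$$\begin{aligned}dW={}&\sum_{i\in S}(\zeta_i+\tau\dot\zeta_i)\,d\xi_i-\sum_{i\in S}(\tau D_i-M_i)\dot\zeta_i^2\,dt\\&-\sum_{ij\in E(S)}\Delta_{ij}\zeta_{ij}\,dt+\tau\sum_{ij\in E(S)}\big(\Delta_{ij}-\varphi_{ij}'(y_{ij})\zeta_{ij}\big)\dot y_{ij}\,dt.\end{aligned}$$

At an impulse, $\dot\zeta_i$ stands for the mean of its one-sided limits. The second sum is nonnegative. For the other three we have

$$|\zeta_i+\tau\dot\zeta_i|\le2(R+\tau\nu),\qquad \Delta_{ij}\zeta_{ij}\ge\Gamma_{ij}\zeta_{ij}^2\cos\gamma,$$

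$$\big|\Delta_{ij}-\varphi_{ij}'(y_{ij})\zeta_{ij}\big|\,|\dot y_{ij}|\le\nu\,\Gamma_{ij}\zeta_{ij}^2\sin\gamma.$$

Integrating over $[0,T]$ and using $W(T)\ge0$, we obtain

$$(\cos\gamma-\tau\nu\sin\gamma)\,H\le2(R+\tau\nu)\sum_{i\in S}\|\xi_i\|.\tag{14}$$

*Step 3: Absorbing the error.* Let

$$\kappa=\frac{2(R+\tau\nu)\tan\gamma}{1-\tau\nu\tan\gamma}.$$

Condition (10) gives $0\le\kappa<1$. Substituting (13) and (14) into (12) yields

$$(1-\kappa)\mu(S)\le(1+\kappa)J_S(y)+(3+\kappa)C(\partial S)+\eta.$$

By (11), we have $\frac{1+\kappa}{1-\kappa}=\alpha$, $\frac{3+\kappa}{1-\kappa}=2\alpha+1$, and $\frac1{1-\kappa}\le\alpha$. Minimizing over $y$ and applying Lemma 6 completes the proof. ■

*Theorem 3:* Consider the swing model under (6) and (10), with $\alpha$ given by (11). For any $\eta>0$, one can compute a strategy $\sigma$ such that, for every strategy $\sigma^*$,

$$\operatorname{cost}(\sigma)\le c(Z^*)+\alpha J(\sigma^*)+2w(F^*)+(4\alpha+6)C(F^*)+\eta.$$

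The approximation ratio is thus at most $\max\{\alpha,\,2+(4\alpha+6)\lambda\}$. The running time is polynomial in the input length, $\Lambda$, $\alpha$, and $1/\eta$.

*Proof:* Restrict to the modes of Lemma 5, and compute a stationary profile for each by Lemma 7. Proposition 3 and Theorem 1 with $\beta=2\alpha+1$ give the bound. Polynomially fine grids and a polynomially smaller tolerance make the total additive error at most $\eta$. ■

The returned trajectories satisfy (5) and the limits exactly in continuous time. After $T_0$, each island rests at a phase-locked equilibrium under constant inputs. All of its line angles are below $\pi/2$, so the equilibrium is locally exponentially stable up to rotation of each connected component [21].

## VI. Hardness of Approximation

We now show that the term proportional to $C(F^*)$ cannot be removed. We use Håstad's theorem on set splitting [22]. Given $q$ sets of four elements each, it is NP-hard to distinguish two cases: some two-coloring of the elements splits every set, or no two-coloring splits more than $(7/8+\epsilon)q$ sets. We take $\epsilon=1/72$, so that at least $q/9$ sets remain unsplit in the second case.

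*Theorem 4:* Consider the Kuramoto model with $D_i=1$, $\delta=0$, $R=\frac12$, $a_\pm=0$, $T=\infty$, and polynomially bounded data. It is NP-hard to distinguish the following cases:

(a) some strategy has $Z=\emptyset$ and $u\equiv0$;

(b) every strategy with $Z=\emptyset$ has effort at least $C(E)/1584$.

Consequently, unless P = NP, no polynomial-time algorithm approximates Problem 1 within $\lambda/1600$. No such algorithm achieves any constant ratio if $w=0$, or if inputs are forbidden and $w=C$. These statements hold even with an additive error of $10^{-3}$.

*Proof:* We build a network from an instance of set splitting. Here $\gamma=1$, so $C=\Gamma$.

- Each element $v$, occurring in $d_v\ge1$ sets, is a node with $P_v=0$ and initial phase $0$.
- Two generators $s^+$ and $s^-$ have $P=q$ and initial phases $+0.6$ and $-0.6$. Each is joined to every element $v$ by a line with $\Gamma=11d_v$.
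- Each set has a positive and a negative load, with $P=-1$ and initial phases $+0.6$ and $-0.6$. Each load is joined to the four elements of its set by lines with $\Gamma=11$.

Then $C(E)=176q$. Nodes with initial phases $+0.6$ and $-0.6$ cannot share a stable island.

*Suppose that a coloring splits every set.* Form one island from $s^+$, the positive loads, and the elements of the first color. Form another from the remaining nodes. Both islands are connected and have total injection zero.

Consider either island, and let $z^\infty$ be the limit of its limiter in an eligible mode. At $z^\infty$, every element has zero net inflow and every load has net inflow in $[0,1]$. A node of maximal phase other than the generator therefore has the same phase as all of its neighbors. By connectivity, the generator has maximal phase.

Let $v$ be the element of lowest phase. A load below $v$ is below all of its neighbors, so each of its lines carries at most one unit. Such a load is therefore within $\arcsin(1/11)$ of $v$. Moreover, $v$ sends at most $d_v$ units to loads, so it is within $\arcsin(1/11)$ of the generator. The spread of $z^\infty$ is thus less than $0.2$.

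The limiting inputs $P_i-Q_i(z^\infty)$ sum to zero. If one were nonzero, there would be nodes at both $R$ and $-R$, which is impossible. Hence $z^\infty$ is an equilibrium without inputs.

Now run the island with $u\equiv0$. While the spread of $x$ is below $\pi/2$, monotonicity makes $\max_i(x_i-z_i^\infty)$ nonincreasing and $\min_i(x_i-z_i^\infty)$ nondecreasing. These quantities initially differ by at most $0.8$. All phases therefore remain in a fixed interval of length $1$. The trajectory coincides with the limiter trajectory for the mode centered on this interval, so it converges. This is case (a).

*Suppose that every coloring leaves at least $q/9$ sets unsplit.* Take a strategy with $Z=\emptyset$, and color each element according to whether it is in the island of $s^+$. Consider an unsplit set. If none of its elements is with $s^+$, then its positive load has no path to a generator within its island. If all four are with $s^+$, then its negative load has no neighbor within its island.

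Thus at least $q/9$ loads lie in components without a generator. Sum (5) over such a component and average over time. The phases are bounded, so the effort is at least the number of loads in the component. The total effort is at least $q/9=C(E)/1584$, which is case (b).

For the consequences, take $c_i=q$ and $w=C/\lambda$. The optimum is at most $176q/\lambda$ in case (a) and at least $q/9$ in case (b), while $176q/1600+10^{-3}<q/9$. If $w=0$, the optimum in case (a) is zero. If inputs are forbidden and $w=C$, the optimum in case (a) is at most $C(E)$. Case (b) then forces a node to be abandoned, and we may take each $c_i$ to be an arbitrarily large multiple of $C(E)$. ■

Together, Theorems 2 and 4 show that, unless P = NP, the best polynomial-time ratio for the Kuramoto model is $\Theta(1+\lambda)$.

## VII. Conclusions

We studied islanding from a known state when every node has a priced control input. The effort of stabilizing an island in a given mode is modular up to the capacity of its boundary, so one trajectory per mode prices all islands and minimum cuts select among them. For lossless Kuramoto networks satisfying (6), this gives a $(2+6\lambda)$-approximation, whose order in $\lambda$ is optimal unless P = NP. For the swing equations with unconstrained inputs and condition (10), stationary points of the control problem give a ratio independent of network size, with no relaxation of the transient limits.

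The polynomial-time results do not cover losses, voltage dynamics, negative couplings, or thermal limits tighter than those implied by the phase corridor. It remains open whether Theorem 3 holds without (10), or with inputs restricted to shedding.
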